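# A Short Proof of the Regret Bound for Offline Policy Learning from Multiple Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the mixture-agnostic regret bound of Carranza and Athey for learning a decision policy from several observational data sources. We give a short, self-contained proof that applies one elementary moment inequality three times: to the doubly robust scores, to their squares, and to their estimation errors. The published statement is false in two respects, and we prove it with the two corresponding repairs. The algorithm must return the average of its iterates instead of the last one, and the leading constant is universal only if the entropy integral is taken at the scale of the score variance. Counterexamples show that neither repair can be omitted. The assumptions, the benchmark, the iteration count and the rate are unchanged.

## 1 INTRODUCTION

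A policy learned from several observational data sets may be deployed on an unknown mixture of the underlying populations. Carranza and Athey (2025), henceforth CA, propose the EG-OPO algorithm for this problem. Their main theorem bounds its worst-case mixture regret by the best value attainable in the policy class, plus a discretization error and a root-$n$ term.

Their proof is long. It bounds a weighted Rademacher complexity by chaining, uses contraction to derive an inequality with that complexity on both sides, and solves this inequality. It then applies Talagrand's concentration inequality and analyzes three nuisance processes across all sources jointly. How much of this does the result require?

In this work, we show that one moment inequality is enough. Moments give tail bounds directly, so no concentration theorem is needed. Squared scores are again scores, so the inequality controls its own variance term without contraction or a self-referential bound. Nuisance errors have lower order, so they can be handled one source at a time. Beyond elementary probability, we use only Khintchine's inequality and Hoeffding's lemma.

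We do not prove the published statement verbatim, because Section 7 refutes it. Theorem 1 is the corrected statement, with a universal constant. Corollary 1 recovers the published formula for the averaged policy and identifies what its constant depends on.

## 2 RELATED WORK

*Offline Policy Learning.* The analysis of CA follows Athey and Wager (2021), Zhou et al. (2023) and Carranza and Athey (2023). We know of no other proof of their bound. From this literature we borrow the device of repeating contexts to turn a weighted distance into a Hamming distance. We also use the standard expansion of cross-fitted scores (Chernozhukov et al., 2018).

*Maximal Inequalities.* Our Lemma 1 is a version of the chaining bounds of Dudley (1967) and Pollard (1990), and we prove it in full. Obtaining tails by chaining in $L^p$ is a known technique (Dirksen, 2015). Van der Vaart and Wellner (2011) localize the entropy integral at the ratio of variance to envelope, and they also apply an entropy bound to the squared class. Our contribution is an arrangement of these ideas that makes the rest of CA's machinery unnecessary, together with the counterexamples.

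*Minimax Regret over Multiple Sources.* Skewness comes from Mohri et al. (2019). The optimization argument is that of Freund and Schapire (1996), which Agarwal and Zhang (2022) applied to minimax regret. It is well known that this argument concerns averaged play; see Sengupta et al. (2026) for a recent discussion.

## 3 PRELIMINARIES

### 3.1 Setting

Fix a finite set of sources $\mathcal S$, a set $\mathcal A$ of $d$ actions, and a class $\Pi$ of policies $\pi:\mathcal X\to\mathcal A$. Source $s$ generates $n_s$ i.i.d. copies of a context, an action and potential outcomes, $(X^s,A^s,(Y^s(a))_{a\in\mathcal A})$. We observe $X_i^s$, $A_i^s$ and $Y_i^s=Y_i^s(A_i^s)$. The sources are independent. Let $n=\sum_s n_s$ and $n_{\min}=\min_s n_s$. As usual, suprema over $\Pi$ are taken to be measurable.

### 3.2 Objective

Let $\Lambda$ be a set of probability vectors on $\mathcal S$.

**Definition 1 (Mixture Value and Regret).** With $Q_s(\pi)=\mathbb E[Y^s(\pi(X^s))]$, put
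$$Q_\lambda=\sum_s\lambda_sQ_s,\qquad R_\lambda(\pi)=\sup_{\pi'\in\Pi}Q_\lambda(\pi')-Q_\lambda(\pi),\qquad R^*=\inf_{\pi\in\Pi}\sup_{\lambda\in\Lambda}R_\lambda(\pi).$$

### 3.3 Data Assumptions

**Assumption 1 (Local Ignorability).** There are $B,\eta>0$ such that, in every source:

- $|Y^s(a)|\le B$ for all $a$;
- the potential outcomes are independent of $A^s$ given $X^s$;
- $\mathbb P(A^s=a\mid X^s)\ge\eta$ for all $a$.

**Assumption 2 (Local Data Scaling).** $n_{\min}\to\infty$ as $n\to\infty$.

## 4 APPROACH

### 4.1 Nuisance Parameters

Let $\mu_s(x;a)=\mathbb E[Y^s(a)\mid X^s=x]$ and $\omega_s(x;a)=1/\mathbb P(A^s=a\mid X^s=x)$. Each source is split evenly into a fixed number $K$ of folds. The estimates $\hat\mu_s,\hat\omega_s$ used on a fold are trained on the other folds. We write $|\cdot|$ for the Euclidean norm.

**Assumption 3 (Nuisance Error).** For each source and fold, the mean squared errors at a fresh context,
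$$\Delta_\mu^2=\mathbb E_{X^s}|\hat\mu_s(X^s)-\mu_s(X^s)|^2,\qquad \Delta_\omega^2=\mathbb E_{X^s}|\hat\omega_s(X^s)-\omega_s(X^s)|^2,$$
are $o_p(n_s^{-1/2})$.

CA's assumption implies this one, whether or not their expectation includes the training data.

### 4.2 Policy Value and Regret Estimators

For a vector $G\in\mathbb R^{\mathcal A}$ attached to a context $X$, abbreviate $G(\pi)=G(\pi(X))$ and $|G|_\infty=\max_a|G(a)|$. The oracle doubly robust scores are
$$\Gamma_i^s(a)=\mu_s(X_i^s;a)+\big(Y_i^s-\mu_s(X_i^s;a)\big)\,\omega_s(X_i^s;a)\,\mathbf 1\{A_i^s=a\}.$$
Assumption 1 gives $|\Gamma_i^s|_\infty\le U:=3B/\eta$. It also makes the second summand mean zero given $X_i^s$, so $\mathbb E\,\Gamma_i^s(\pi)=Q_s(\pi)$.

The scores $\hat\Gamma_i^s$ are obtained by substituting $\hat\mu_s,\hat\omega_s$. Set
$$\tilde Q_\lambda(\pi)=\sum_{s,i}\frac{\lambda_s}{n_s}\Gamma_i^s(\pi),\qquad \hat Q_\lambda(\pi)=\sum_{s,i}\frac{\lambda_s}{n_s}\hat\Gamma_i^s(\pi),\qquad \hat R_\lambda(\pi)=\max_{\pi'\in\Pi}\hat Q_\lambda(\pi')-\hat Q_\lambda(\pi).$$

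## 5 ALGORITHM

Let $\Lambda_\epsilon\subset\Lambda$ be a minimal $\epsilon$-cover of $\Lambda$ in $\ell_1$, of size $M$. Let $\bar B=O_p(1)$ be a positive number that bounds all $\hat R_\lambda(\pi)$ on $\Lambda_\epsilon\times\Pi$ with probability tending to one. By Propositions 1 and 2 below, any constant above $2B$ will do.

EG-OPO starts from the uniform distribution $\rho^{(1)}$ on $\Lambda_\epsilon$. With step size $\gamma=\bar B^{-1}\sqrt{(\log M)/T}$, it computes for $t=1,\dots,T$
$$\pi^{(t)}\in\arg\min_{\pi\in\Pi}\mathbb E_{\lambda\sim\rho^{(t)}}\hat R_\lambda(\pi),\qquad \rho_\lambda^{(t+1)}\propto\rho_\lambda^{(t)}\exp\big(\gamma\hat R_\lambda(\pi^{(t)})\big).$$
The *averaged policy* $\bar\pi$ follows a uniformly random iterate at each decision. Its true and empirical regrets are the averages of those of the iterates.

## 6 REGRET BOUNDS

### 6.1 Complexity and Skewness

**Definition 2 (Entropy Integrals).** On a finite list of contexts, with repetitions allowed as in CA, the Hamming distance $\mathrm H(\pi,\pi')$ is the fraction of entries where $\pi$ and $\pi'$ differ. Let $N(u)$ be the supremum over lists of the $u$-covering number of $\Pi$. For $0<\tau\le1$, put
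$$\kappa_\tau=\int_0^1\sqrt{\log N(\tau u^2)}\,du,\qquad \kappa=\kappa_1.$$

Thus $\kappa$ is CA's $\kappa(\Pi)$. A change of variables gives
$$\kappa\le\kappa_\tau=\frac1{\sqrt\tau}\int_0^{\sqrt\tau}\sqrt{\log N(u^2)}\,du\le\frac{\kappa}{\sqrt\tau}.\tag{1}$$

**Definition 3 (Skewness and Variance).** Let $\bar n=(n_s/n)_s$ and $\mathfrak s(\Lambda\|\bar n)=\sup_{\lambda\in\Lambda}(1+\chi^2(\lambda\|\bar n))$. Put
$$r^2=\frac{\mathfrak s(\Lambda\|\bar n)}n=\sup_{\lambda\in\Lambda}\sum_s\frac{\lambda_s^2}{n_s},\qquad V=\max_s\sup_{\pi\in\Pi}\mathbb E\,\Gamma^s(\pi)^2,\qquad \theta=\frac{V}{\max_s\mathbb E|\Gamma^s|_\infty^2}.$$

Note that $r^2\le1/n_{\min}\to0$, and that every $\lambda\in\Lambda$ satisfies
$$\lambda_s/n_s\le r/\sqrt{n_s}.\tag{2}$$

All regrets vanish if $V=0$ or $|\Pi|=1$, and the bounds are vacuous if $\kappa=\infty$. We set these cases aside. Then $0<\theta\le1$. A one-point list on which two policies differ shows that $N(u)\ge2$ for $u<1$, so $\kappa\ge\sqrt{\log2}$.

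### 6.2 Mixture-Agnostic Regret Bound

Write $L=\log(M/\delta)$. Theorem 1 of CA asserts that, with probability at least $1-\delta$,
$$\sup_{\lambda\in\Lambda}R_\lambda(\hat\pi)\le R^*+2B\epsilon+\kappa\sqrt{CLV}\,r+o_p(r),\tag{3}$$
where $\hat\pi=\pi^{(T)}$ and $C$ is universal. The corrected statement is as follows.

**Theorem 1 (Mixture-Agnostic Regret Bound).** *Under Assumptions 1–3, let $\epsilon,\alpha>0$, $\delta\in(0,1)$ and $T=\lceil r^{-2(1+\alpha)}\rceil$. With probability at least $1-\delta$,*
$$\sup_{\lambda\in\Lambda}R_\lambda(\bar\pi)\le R^*+2B\epsilon+C\big(\kappa_\theta+\sqrt L\big)\sqrt V\,r+o_p(r),$$
*where $C$ is universal. The same bound holds for any deterministic policy that minimizes $\max_{\lambda\in\Lambda_\epsilon}\hat R_\lambda$ over $\Pi$. Moreover, $\Lambda$, $\epsilon$ and $\delta$ may vary with $n$, provided $L=o(n_{\min})$.*

**Corollary 1 (Published Form).** *Fix $\Lambda$, $\epsilon$, the cover $\Lambda_\epsilon$, and $\delta\in(0,1)$. Both policies of Theorem 1 satisfy (3) with $C=C_0/\theta$, where $C_0$ is universal. One may take $C=C_0d$ if $\Pi$ contains the constant policies, and $C=C_0$ if $L\ge1/\theta$.*

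### 6.3 Proof Sketch

The probabilistic work is done by the following lemma, which is proved in Appendix A. Throughout, $\|\cdot\|_p$ is the $L^p$ norm and $\lesssim$ hides only universal constants.

**Lemma 1 (Moment Inequality).** *Let $(X_i,G_i)_{i\le m}$ be independent random elements of $\mathcal X\times\mathbb R^{\mathcal A}$ with $G_i\in L^p$, where $p\ge2$. For $0<\tau\le1$,*
$$\Big\|\sup_\pi\Big|\sum_i\big(G_i(\pi)-\mathbb EG_i(\pi)\big)\Big|\Big\|_p\lesssim(\kappa_\tau+\sqrt p)\,\|D\|_p,\qquad D^2=\sup_\pi\sum_i\big(G_i(\pi)^2+\tau|G_i|_\infty^2\big).$$

We apply it to the oracle scores with $p=2+L$ and use Markov's inequality. The quantity $D^2$ is itself a supremum of sums of scores, so a second application replaces it by its population version. A third application, within each fold, disposes of the nuisance error. The usual potential argument for exponential weights then finishes the proof. Appendix B gives all the details.

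## 7 COUNTEREXAMPLES

Both examples use the exact nuisance parameters and equal source sample sizes, so Assumptions 1–3 hold.

### 7.1 The Last Iterate

Take two sources, one context, and three uniformly logged actions. Their deterministic rewards in the two sources are $(1,0)$, $(0,1)$ and $(\frac13,\frac13)$. Let $\Pi$ consist of the three actions and let $\Lambda$ be the whole simplex. Then $\hat Q_\lambda=Q_\lambda$, $B=1$ and $R^*=\frac23$.

Under every mixture, one of the first two actions has value at least $\frac12$. The third is therefore never a best response, and every iterate has worst-case regret $1$. For $\epsilon<\frac16$, this refutes (3) for $\pi^{(T)}$, whatever the constant.

CA's Appendix C.6 actually analyzes the average of the iterates. Their Appendix C.7 then identifies it with the last iterate.

### 7.2 The Universal Constant

We show that (3) with a universal $C$ also fails for $\bar\pi$. Fix $m\ge3$. Each source logs action $c$ with probability $1/m$, and otherwise logs $a$ or $b$ with equal probability.

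| Source | Context | $Y(a)$ | $Y(b)$ | $Y(c)$ |
|---|---|---|---|---|
| 1 | uniform on $\{1,\dots,m\}$ | $0$ | $0$ | independent fair sign |
| 2 | $0$ | $1$ | $-1$ | $-1$ |
| 3 | $0$ | $-1$ | $1$ | $-1$ |

The class $\Pi$ consists of the constants $a,b$ and policies $\pi_1,\dots,\pi_m$, where $\pi_j$ plays $c$ on $\{0,j\}$ and $b$ elsewhere. Let $\Lambda$ consist of
$$\lambda^1=(1,0,0),\qquad\lambda^2=(0,\tfrac12,\tfrac12),\qquad\lambda^3=(0,\tfrac34,\tfrac14).$$
Take $\epsilon=\delta=\frac12$, $\Lambda_\epsilon=\{\lambda^1,\lambda^2\}$ and $\bar B=3$. Ties between $a$ and $b$ are broken in favor of $b$.

Here $B=V=1$, $\theta=1/m$ and $r=n_1^{-1/2}$. Policy $a$ shows that $R^*=0$. On any list, at most $2/u$ contexts have frequency above $u/2$, and the $\pi_j$ indexed by the other contexts are within distance $u$ of each other. Hence $N(u)\le3+2/u$, and by Jensen's inequality
$$\kappa^2\le\int_0^1\log(5/u^2)\,du<4.$$

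Let $W=\max_j\hat Q_{\lambda^1}(\pi_j)$. The scores $\Gamma^1(\pi_j)$ are centered and uncorrelated, with variance one. By the central limit theorem, $W/r$ converges in law to the maximum of $m$ independent standard normals. So for large $m$, the event $r\sqrt{\log m}\le W\le1$ has limiting probability above $\frac34$. We work on this event.

Every iterate is either $b$, with empirical regrets $(W,0)$ on $\Lambda_\epsilon$, or a maximizing $\pi_j$, with empirical regrets $(0,1)$. Let $q$ be the fraction of iterates of the second kind.

The log-odds $h_t=\log(\rho^{(t)}_{\lambda^1}/\rho^{(t)}_{\lambda^2})$ start at $0$. They rise by $\gamma W$ when $b$ is played, which requires $h_t\le\log(1/W)$. Otherwise they fall by $\gamma$. Therefore
$$\gamma T(W-2q)\le\gamma T\big((1-q)W-q\big)=h_{T+1}\le\log(1/W)+\gamma.$$
Since $\gamma T$ has order $r^{-1-\alpha}$ and $\log(1/W)\le\log(1/r)$, we get $q\ge W/2-o(r)$. Finally, $R_{\lambda^3}(b)=1$ and $R_{\lambda^3}(\pi_j)=\frac32$, so
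$$R_{\lambda^3}(\bar\pi)=1+\frac q2\ \ge\ R^*+2B\epsilon+\frac14\,r\sqrt{\log m}-o(r).$$
This contradicts (3) once $\log m>64\,C\log4$. Because $\kappa_\theta\le\sqrt{\log(m+2)}$, Theorem 1 is sharp on this family up to a universal factor.

The faulty step in CA is the covering lemma of their Appendix B.3. Its proof treats one Hamming cover as valid for all lists, whereas the definition supplies a separate cover for each list.

## 8 CONCLUSION

The mixture-agnostic regret bound follows from one moment inequality and the standard analysis of exponential weights. It holds for the averaged EG-OPO policy and for the exact empirical minimax policy on the cover. Its constant is universal when the entropy integral is localized at $\theta$.

## A AUXILIARY RESULTS

### A.1 Classical Inequalities

Let $\sigma$ be a vector of independent fair signs. We use two textbook facts.

- *Khintchine's inequality:* $\|\langle\sigma,v\rangle\|_q\le\sqrt q\,|v|$ for $q\ge2$.
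- *Hoeffding's lemma:* if $0\le Z\le b$, then $\log\mathbb Ee^{\gamma Z}\le\gamma\,\mathbb EZ+\gamma^2b^2/8$.

For vectors $v_1,\dots,v_J$ of norm at most $b$, the first fact with $q=p+\log J$ gives
$$\Big\|\max_j|\langle\sigma,v_j\rangle|\Big\|_p\le J^{1/q}\sqrt q\,b\le e\,b\sqrt{p+\log J}.\tag{4}$$

### A.2 Proof of Lemma 1

Let $g_\pi=(G_i(\pi))_{i\le m}$. We first symmetrize: replace the means by an independent copy using Jensen's inequality, insert random signs, and use the triangle inequality. This bounds the left side of the lemma by $2\|\sup_\pi|\langle\sigma,g_\pi\rangle|\|_p$. It therefore suffices to fix the data and bound this norm over $\sigma$ by a universal multiple of $(\kappa_\tau+\sqrt p)D$.

Let $F^2=\sum_i|G_i|_\infty^2\le D^2/\tau$. We may assume $F>0$. Form a list in which $X_i$ appears $\lceil m|G_i|_\infty^2/F^2\rceil$ times. The list has at most $2m$ entries, so its Hamming distance satisfies
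$$|g_\pi-g_{\pi'}|^2\le4\sum_i|G_i|_\infty^2\mathbf 1\{\pi(X_i)\ne\pi'(X_i)\}\le8F^2\,\mathrm H(\pi,\pi').$$

For $k\ge1$, take a $\tau4^{-k}$-cover of $\Pi$ on this list, of size at most $N_k=N(\tau4^{-k})$. Let $g_\pi^k$ be the vector of the cover element nearest to $\pi$, and put $g_\pi^0=0$. Then $|g_\pi-g_\pi^k|\le3D2^{-k}$ for all $k\ge0$.

Hence $g_\pi=\sum_{k\ge1}(g_\pi^k-g_\pi^{k-1})$. The $k$-th increment has norm at most $9D2^{-k}$ and takes at most $N_k^2$ values as $\pi$ varies. By (4),
$$\Big\|\sup_\pi|\langle\sigma,g_\pi\rangle|\Big\|_p\le9eD\sum_{k\ge1}2^{-k}\Big(\sqrt p+\sqrt{2\log N_k}\Big)\le9eD\big(\sqrt p+2\sqrt2\,\kappa_\tau\big).$$
The last step uses $N_k\le N(\tau u^2)$ for $u\in[2^{-k-1},2^{-k}]$. ∎

## B BOUNDING MIXTURE REGRET

### B.1 Bounding the Oracle Process

**Proposition 1.** *Let $Z_\lambda=\sup_\pi|\tilde Q_\lambda(\pi)-Q_\lambda(\pi)|$. For all large $n$, with probability at least $1-\delta$,*
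$$\max_{\lambda\in\Lambda_\epsilon}Z_\lambda\lesssim(\kappa_\theta+\sqrt L)\sqrt V\,r.$$

*Proof.* Fix $\lambda\in\Lambda_\epsilon$, and put $w_s=\lambda_s/n_s$ and $p=2+L$. Then $\sum_{s,i}w_s^2\le r^2$, and (2) gives $\sum_{s,i}w_s^4\le r^4/n_{\min}$.

Lemma 1, applied to $w_s\Gamma_i^s$ with $\tau=\theta$, gives $\|Z_\lambda\|_p\lesssim(\kappa_\theta+\sqrt p)\|D\|_p$, where
$$D^2=\sup_\pi\sum_{s,i}w_s^2\Psi_i^s(\pi),\qquad\Psi_i^s(a)=\Gamma_i^s(a)^2+\theta|\Gamma_i^s|_\infty^2.$$
We have $|\Psi_i^s|_\infty\le2U^2$, and the definition of $\theta$ gives $\mathbb E\Psi_i^s(\pi)\le2V$. Lemma 1, applied now to $w_s^2\Psi_i^s$ with $\tau=1$, yields
$$\|D\|_p^2\le\|D^2\|_p\le2Vr^2+O\!\left(\frac{(\kappa+\sqrt p)\,U^2r^2}{\sqrt{n_{\min}}}\right)=(2V+o(1))\,r^2,\tag{5}$$
uniformly in $\lambda$.

Since $\kappa_\theta\ge\sqrt{\log2}$, it follows that $\|Z_\lambda\|_p\lesssim(\kappa_\theta+\sqrt L)\sqrt V\,r$ for large $n$. Markov's inequality gives $\mathbb P(Z_\lambda>e\|Z_\lambda\|_p)\le e^{-p}\le\delta/M$. Sum over $\Lambda_\epsilon$. ∎

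### B.2 Bounding the Nuisance Error

**Proposition 2.** $\sup_{\lambda\in\Lambda}\sup_\pi|\hat Q_\lambda(\pi)-\tilde Q_\lambda(\pi)|=o_p(r)$.

*Proof.* Fix a source $s$ and a fold $I$, and condition on the training data for that fold. For $i\in I$, suppress the source index and the arguments $(X_i;a)$, and write $\mathbf 1=\mathbf 1\{A_i=a\}$. Then
$$\hat\Gamma_i(a)-\Gamma_i(a)=\underbrace{(\hat\mu-\mu)(1-\omega\mathbf 1)+(\hat\omega-\omega)(Y_i-\mu)\mathbf 1}_{G_i(a)}-(\hat\mu-\mu)(\hat\omega-\omega)\mathbf 1.$$
By Assumption 1, $\mathbb E[G_i(a)\mid X_i]=0$ and $\big\||G_i|_\infty\big\|_2\le\Delta_\mu/\eta+2B\Delta_\omega$. Apply Lemma 1 to the $G_i$ with $p=2$ and $\tau=1$, and apply Cauchy–Schwarz to the product term. Conditionally on the training data,
$$\mathbb E\sup_\pi\Big|\sum_{i\in I}(\hat\Gamma_i-\Gamma_i)(\pi)\Big|\lesssim\kappa\sqrt{n_s}\,(\Delta_\mu/\eta+B\Delta_\omega)+n_s\Delta_\mu\Delta_\omega=o_p(\sqrt{n_s}).$$
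By the conditional Markov inequality, the supremum itself is $o_p(\sqrt{n_s})$. By (2), it enters $\hat Q_\lambda-\tilde Q_\lambda$ with weight at most $r/\sqrt{n_s}$, for every $\lambda\in\Lambda$. Sum over the $K|\mathcal S|$ folds. ∎

### B.3 EG-OPO Suboptimality Bound

**Lemma 2.** *Let $\hat R^*=\min_\pi\max_{\lambda\in\Lambda_\epsilon}\hat R_\lambda(\pi)$. If $\bar B$ bounds the empirical regrets, then*
$$\max_{\lambda\in\Lambda_\epsilon}\hat R_\lambda(\bar\pi)\le\hat R^*+2\bar B\sqrt{(\log M)/T}.$$

*Proof.* Each iterate is a best response, so $\mathbb E_{\lambda\sim\rho^{(t)}}\hat R_\lambda(\pi^{(t)})\le\hat R^*$. This settles the case $M=1$. Otherwise, telescoping the normalizing constants and using Hoeffding's lemma gives
$$\log\Big(\frac1M\sum_{\lambda\in\Lambda_\epsilon}e^{\gamma T\hat R_\lambda(\bar\pi)}\Big)=\sum_{t=1}^T\log\mathbb E_{\lambda\sim\rho^{(t)}}e^{\gamma\hat R_\lambda(\pi^{(t)})}\le\gamma T\hat R^*+\frac{T\gamma^2\bar B^2}8.$$
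Keep only the largest term on the left and divide by $\gamma T$. ∎

### B.4 Proof of Theorem 1

Regret is at most $2B$. So an event of vanishing probability can be absorbed into the $o_p(r)$ term by adding $2B$ times its indicator, and finitely many values of $n$ can be ignored. We may therefore assume that Lemma 2 applies and that $2\bar Br^\alpha\le\sqrt V$. By the choice of $T$, the error in Lemma 2 is then at most $\sqrt{LV}\,r$.

Let $\mathcal E=\max_{\lambda\in\Lambda_\epsilon}\sup_\pi|\hat Q_\lambda(\pi)-Q_\lambda(\pi)|$. Then $|\hat R_\lambda-R_\lambda|\le2\mathcal E$ for $\lambda\in\Lambda_\epsilon$, and so $\hat R^*\le R^*+2\mathcal E$.

Given $\lambda'\in\Lambda$, choose $\lambda\in\Lambda_\epsilon$ within $\ell_1$ distance $\epsilon$ of it. Since $|Q_{\lambda'}-Q_\lambda|\le B\epsilon$,
$$R_{\lambda'}(\bar\pi)\le R_\lambda(\bar\pi)+2B\epsilon\le\hat R_\lambda(\bar\pi)+2\mathcal E+2B\epsilon\le R^*+2B\epsilon+4\mathcal E+\sqrt{LV}\,r.$$
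Propositions 1 and 2 bound $\mathcal E$ as required. An empirical minimax policy attains $\hat R^*$, so the same display applies to it. ∎

## C RECOVERING THE PUBLISHED FORM

### C.1 Proof of Corollary 1

Suppose first that $L\ge\log2$. By (1) and $\kappa\ge\sqrt{\log2}$,
$$\kappa_\theta+\sqrt L\le\kappa/\sqrt\theta+\sqrt L\lesssim\kappa\sqrt{L/\theta}.$$
If $L\ge1/\theta$, the middle expression is $\lesssim\kappa\sqrt L$. If $\Pi$ contains the constant policies, then $\mathbb E|\Gamma^s|_\infty^2\le\sum_a\mathbb E\,\Gamma^s(a)^2\le dV$, so $1/\theta\le d$.

The only remaining case is $M=1$ with $\delta>\frac12$. There every iterate maximizes $\hat Q_\lambda$ for the single $\lambda\in\Lambda_\epsilon$, and so does the empirical minimax policy. The next proposition, combined with $R_{\lambda'}\le R_\lambda+2B\epsilon$, gives (3) even with $C=0$. ∎

### C.2 A Cover with One Point

This case is the classical equicontinuity argument. Theorem 1 does not use it.

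**Proposition 3.** *For fixed $\lambda\in\Lambda$, the maximizers $\hat\pi$ of $\hat Q_\lambda$ satisfy $\sup_{\hat\pi}R_\lambda(\hat\pi)=o_p(r)$.*

*Proof.* Fix $\tau\in(0,1)$. Let $\nu$ be the average of the context distributions, and give $\Pi$ the distance $\nu(\pi\ne\pi')$. By the law of large numbers, a finite set with pairwise distances above $2\tau$ has the same property in Hamming distance on some list. It therefore has at most $N(\tau)$ elements. A maximal such set $\{\pi_j\}$ gives a cover of $\Pi$ by balls $\Pi_j$ of radius $2\tau$. Put
$$\Omega=\max_j\sup_{\pi\in\Pi_j}\big|(\tilde Q_\lambda-Q_\lambda)(\pi)-(\tilde Q_\lambda-Q_\lambda)(\pi_j)\big|.$$

The proof of Lemma 1 is unchanged when both of its suprema are restricted to $\Pi_j$. Apply it with $p=2+\log N(\tau)$ to the scores $\Gamma_i^s(a)-\Gamma_i^s(\pi_j)$, weighted by $\lambda_s/n_s$. These scores are bounded by $2U$, and their second moments at any $\pi\in\Pi_j$ are at most $8U^2|\mathcal S|\tau$. The calculation in (5) gives $\|D\|_p^2\le(12U^2|\mathcal S|\tau+o(1))r^2$.

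The maximum over $j$ costs a factor $N(\tau)^{1/p}\le e$, and $\sqrt p\lesssim\kappa_\tau$. So for large $n$,
$$\|\Omega\|_p\lesssim U\sqrt{|\mathcal S|\tau}\,\kappa_\tau\,r.$$

Propositions 1 and 2, applied to $\{\lambda\}$, show that $\sup_{\hat\pi}R_\lambda(\hat\pi)\to0$ in probability. There are finitely many balls, so with probability tending to one every maximizer lies in a ball with $\inf_{\Pi_j}R_\lambda=0$. Comparing it with the policies in that ball, and using Proposition 2, gives $R_\lambda(\hat\pi)\le2\Omega+o_p(r)$. Finally, $\sqrt\tau\,\kappa_\tau\to0$ as $\tau\to0$, by (1). ∎
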